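# Sharp Inter-Sample Bounds for Unknown Lipschitz Sampled-Data Systems via Chord Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digital controller sees the plant only at the sampling times, while safety must hold at all times. For unknown dynamics, this gap is usually closed with a prior bound on the speed of the plant. In this paper, we ask how far the plant can stray between two samples when only a Lipschitz constant is known. Suppose that the input is held for time $\tau$, the resulting vector field is $L$-Lipschitz in the Euclidean norm, and the samples differ by $d$. For $L\tau<2\pi$, we prove that the root-mean-square speed is at most $L\|d\|/(2\sin(L\tau/2))$, which extends Yorke's period bound from closed orbits to arcs. For $L\tau\le\pi$, we prove that the trajectory stays within $\frac12\|d\|\tan(L\tau/4)$ of the segment joining the samples. At mid-period, this holds for all $L\tau<2\pi$. In dimension $n\ge2$, circular arcs attain these bounds, and no finite bound exists for $L\tau\ge2\pi$. When each component of the field has its own global Lipschitz constant, we determine the exact critical sampling period. We evaluate the bounds on a DC motor.

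## I. Introduction

A sampled-data system can leave its safe set and return to it between two measurements. A safety guarantee therefore needs a bound on the unobserved part of the trajectory. If the model is unknown, the bound must come from data and side information.

Niu, Zhang, and Clark [1] synthesize safe controllers from recorded transitions and two kinds of side information: Lipschitz constants, and a bound $\beta$ on the speed over the safe set. The number $\beta$ enters their enclosure of the inter-sample state [1, Prop. 1] and their bound on the error of a difference quotient [1, Lemma 3]. However, $\beta$ is hard to know for an unknown plant, and it charges every transition for the fastest motion that is possible anywhere. The samples themselves say something about speed, since a Lipschitz system cannot move quickly and also return quickly.

In this paper, we ask whether two samples can replace the speed bound, and what the worst case then is. We consider a field with Euclidean Lipschitz constant $L$, in dimension at least two, and an input held for time $\tau$. Our contributions are as follows.

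- For $L\tau<2\pi$, we prove that circular arcs are the only maximizers of the kinetic energy, and of the length, for given samples. This gives the sharp mean-square error of the difference quotient. For $L\tau\ge2\pi$, the trajectory is not confined to any bounded set.
- We find the exact worst-case distance from the trajectory to the chord for $L\tau\le\pi$, and the exact worst-case deviation at mid-period for $L\tau<2\pi$. For $\pi<L\tau<2\pi$, we determine the former only up to a factor $\pi/2$.
- For the componentwise Lipschitz constants of [1], taken to hold globally, we find the exact period at which two samples stop confining the trajectory. It is at least $\sqrt2$ times the period given by the aggregated constant of [1].
- We show that data satisfying a covering condition yield a safe controller with no bound on the size of the dynamics.

Section II discusses earlier work, and Section III collects two standard tools. Section IV states the problem, which Section V solves. Section VI treats a DC motor, and Section VII concludes.

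## II. Related Work

Control barrier function methods for sampled-data systems tighten the barrier constraint by a margin [2]–[4]. The margins are computed from a model or from bounds on the dynamics. The smallest ones in [4] use a bound on the second derivative of the barrier along trajectories. Our margin depends only on $L\tau$ and the distance between the samples.

Lipschitz enclosures of unknown dynamics are built in [1], [5], [6] with the help of bounds on the vector fields or of derivative measurements. Mesbah and Verginis [7] recently bounded the error of difference quotients using Lipschitz constants alone. Their bound is evaluated on the trajectory measured over the differencing window. In our setting, only the endpoints of the window are observed.

The closest mathematical result is Yorke's theorem [8]: a nonconstant periodic orbit of an $L$-Lipschitz field on Euclidean space has period at least $2\pi/L$. It has been extended to Hilbert and Banach spaces [9]–[11] and to Lipschitz conditions given by nonnegative matrices [12], and it has been sharpened computationally for specific systems [13]. These results concern closed orbits, which is the case $d=0$ below. We have not found a sharp version for arcs. For trajectories of constant speed, our length bound reduces to the classical Schwarz–Schur comparison for curves of bounded curvature [14]. The difficulty here is that the speed varies.

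Two of our techniques have precedents. Maximizing a chord ratio over pairs of points is in the spirit of Huisken's distance comparison [15]. Bounding periods through Stokes' theorem and an isoperimetric inequality is an old idea in the plane, which we associate with Diliberto [16].

## III. Preliminary Background

### A. Two Standard Tools

**Lemma 1 (Picone's identity).** *Let $0<t<\pi$, and let $y:[0,t]\to\mathbb R^n$ be Lipschitz with $y(0)=0$. Then*
$$\int_0^t\big(\|\dot y\|^2-\|y\|^2\big)\,ds=\|y(t)\|^2\cot t+\int_0^t\|\dot y-y\cot s\|^2ds .$$

This follows by integrating $\|\dot y\|^2-\|y\|^2=\frac{d}{ds}(\|y\|^2\cot s)+\|\dot y-y\cot s\|^2$.

**Lemma 2 (Danskin [17]).** *Let $\psi(s,\nu)$ and $\nabla_s\psi(s,\nu)$ be continuous for $s$ near $s^0$ and $\nu$ in a compact set. If $\psi(s^0,\cdot)$ has a unique minimizer $\nu^0$, then $\min_\nu\psi(s,\nu)$ is differentiable at $s^0$ with gradient $\nabla_s\psi(s^0,\nu^0)$.*

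### B. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$.

## IV. Problem Formulation

We study the system $\dot x=f(x)+g(x)u$, where $x\in\mathbb R^n$, $n\ge2$, and $f,g$ are unknown. The input is held constant over each sampling period of length $\tau$. We keep the Lipschitz assumption of [1] and drop its bounds on $\|f\|$ and $\|g\|$.

**Assumption 1.** *The functions $f_j$ and $g_{j,s}$ are Lipschitz on $\mathbb R^n$ with known constants $L_{f_j}>0$ and $L_{g_{j,s}}\ge0$.*

For a held input $u$, put $F=f+gu$ and
$$\ell_j=L_{f_j}+\sum_sL_{g_{j,s}}|u_s|,\qquad \theta=\theta(u)=\Big(\sum_j\ell_j^2\Big)^{1/2}.$$
Let $\mathcal F(L)$, with $L>0$, be the class of $L$-Lipschitz fields on $\mathbb R^n$. Let $\mathcal F_c(\ell)$ be the class of fields whose $j$-th component is $\ell_j$-Lipschitz. Then $F\in\mathcal F_c(\ell)\subset\mathcal F(\theta)$. Every $F\in\mathcal F_c(\ell)$ can occur, as is seen by taking $f_j=L_{f_j}F_j/\ell_j$ and $g_{j,s}=\operatorname{sgn}(u_s)L_{g_{j,s}}F_j/\ell_j$.

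Let $x(\cdot)$ solve $\dot x=F(x)$ on $[0,\tau]$. The two samples determine
$$d=x(\tau)-x(0),\qquad q=d/\tau,\qquad \lambda(t)=x(0)+tq,\qquad \bar x=\lambda(\tau/2),$$
and the chord $\Sigma=\lambda([0,\tau])$.

**Problem 1.** *Given $x(0)$, $x(\tau)$, and the class of $F$, decide whether the trajectory is confined to a bounded set. If it is, find the worst-case speed and the worst-case distance from $\Sigma$.*

There is an elementary partial answer. If $F\in\mathcal F(L)$ and $V=\max\|\dot x\|$, then $V\le\|q\|+L\tau V/2$ and $\|x(t)-\lambda(t)\|\le LV\tau^2/8$. Hence
$$\|x(t)-\lambda(t)\|\le\frac{L\tau}{8-4L\tau}\|d\|\qquad\text{if }L\tau<2. \tag{1}$$
We will see that the true threshold is $2\pi$.

## V. Solution Approach

We first derive an inequality for the growth of the chord as a time interval widens. We use it to bound the velocity and then the state. Next we treat componentwise constants. Finally, we apply the bounds to safety.

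### A. Construction of a Chord Inequality

Rescaling time, we may take $L=1$. A solution then satisfies
$$\|\dot x(s)-\dot x(s')\|\le\|x(s)-x(s')\|,\qquad \|\ddot x\|\le\|\dot x\|\ \text{ a.e.} \tag{2}$$
For an interval with center $t_0$ and half-length $t\in(0,\pi)$, define
$$\xi(t)=\tfrac12\big(x(t_0+t)-x(t_0-t)\big),\qquad \eta(t)=\tfrac12\big(\dot x(t_0+t)-\dot x(t_0-t)\big),$$
$$D=\dot\xi-\xi\cot t,\qquad \sigma=\|\xi\|^2-\|\eta\|^2,\qquad J=\int_0^t\sin^2s\,ds=\frac{t-\sin t\cos t}{2}.$$
By (2), we have $\sigma\ge0$. Both $D$ and $\sigma$ vanish on a circle traversed with unit angular velocity.

**Lemma 3.** *Let $F\in\mathcal F(1)$ and $0<t<\pi$. Then*
$$2\langle\xi,D\rangle\ \ge\ \frac{\sin^2t}{J}\|D\|^2-\sigma\cot t. \tag{3}$$
*If equality holds, then $\xi(s)$ and $\eta(s)$ are constant vectors times $\sin s$ on $[0,t]$.*

*Proof.* We have $\dot x(t_0\pm s)=\dot\xi(s)\pm\eta(s)$ and $\ddot x(t_0\pm s)=\dot\eta(s)\pm\ddot\xi(s)$. Squaring the second inequality of (2) at $t_0+s$ and at $t_0-s$ and adding gives
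$$\|\ddot\xi\|^2-\|\dot\xi\|^2+\|\dot\eta\|^2-\|\eta\|^2\le0\quad\text{a.e.}$$
We substitute the identity
$$\|\ddot\xi\|^2-\|\dot\xi\|^2=\|\ddot\xi+\xi\|^2-2\tfrac{d}{ds}\langle\xi,\dot\xi\rangle+\|\dot\xi\|^2-\|\xi\|^2$$
and integrate over $[0,t]$. With $I=\int_0^t\|\ddot\xi+\xi\|^2ds$, we obtain
$$0\ \ge\ I-2\langle\xi,\dot\xi\rangle+\big(\|\xi\|^2+\|\eta\|^2\big)\cot t\ =\ I-2\langle\xi,D\rangle-\sigma\cot t,$$
where the inequality uses Lemma 1 for both $\xi$ and $\eta$. Moreover,
$$D\sin t=\dot\xi\sin t-\xi\cos t=\int_0^t(\ddot\xi+\xi)\sin s\,ds,$$
so $I\ge\|D\|^2\sin^2t/J$ by the Cauchy–Schwarz inequality. This proves (3). Equality forces both remainders in Lemma 1 to vanish, which gives the last claim. ∎

### B. Bounding the Velocity Between Samples

For $L\tau<2\pi$, define
$$\kappa=\frac{L\tau/2}{\sin(L\tau/2)}.$$

**Theorem 1.** *Let $F\in\mathcal F(L)$ and $L\tau<2\pi$. Then*
$$\frac1\tau\int_0^\tau\|\dot x\|^2dt\le\kappa^2\|q\|^2. \tag{4}$$
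*In particular, the trajectory has length at most $\kappa\|d\|$. A nonconstant trajectory attains either bound if and only if it is a circular arc traversed with constant angular velocity $L$. If $L\tau\ge2\pi$, then for any two samples, the consistent trajectories of fields in $\mathcal F(L)$ fill an unbounded set.*

*Proof.* Take $L=1$ and $t_0=\tau/2$. For $0<t\le\tau/2$, define
$$M(t)=\frac{t\,\|\xi(t)\|^2}{\sin^2t}-\int_0^t\big(\|\dot\xi\|^2+\|\eta\|^2\big)\,ds.$$
The integral equals $\frac12\int_{t_0-t}^{t_0+t}\|\dot x\|^2ds$, and $\xi(\tau/2)=d/2$. Hence (4) is the statement $M(\tau/2)\ge0$. Since $M(0^+)=0$, it suffices to show that $M$ is nondecreasing. We have
$$\begin{aligned}
\dot M&=\frac{\|\xi\|^2+2t\langle\xi,D\rangle}{\sin^2t}-\|D+\xi\cot t\|^2-\|\xi\|^2+\sigma &&\text{(5a)}\\
&=\frac{2J}{\sin^2t}\,2\langle\xi,D\rangle-\|D\|^2+\sigma &&\text{(5b)}\\
&\ge\|D\|^2+\frac{\sin t-t\cos t}{\sin^3t}\,\sigma, &&\text{(5c)}
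\end{aligned}$$
where (5a) uses the definitions of $D$ and $\sigma$, (5b) follows by expanding the square, and (5c) uses Lemma 3. Since $\sin t>t\cos t$ on $(0,\pi)$, we get $\dot M\ge0$. The length bound follows from (4) by the Cauchy–Schwarz inequality.

Suppose that either bound is attained. Then $D=0$ and $\sigma=0$ throughout, so (3) is an equality. By Lemma 3, $\xi=p_1\sin s$ and $\eta=p_2\sin s$, with $\|p_1\|=\|p_2\|$. Thus $\dot x(t_0+s)=p_1\cos s+p_2\sin s$, and
$$\|\ddot x\|^2-\|\dot x\|^2=-2\langle p_1,p_2\rangle\sin2s .$$
This is nonpositive for both signs of $s$, so $p_1\perp p_2$ and the arc is circular.

Conversely, a rotation with angular velocity $\omega'\le L$ belongs to $\mathcal F(L)$. If $d\neq0$ and $\omega'\tau<2\pi$, one such rotation carries $x(0)$ to $x(\tau)$ along a circle of radius $\|d\|/(2\sin(\omega'\tau/2))$. For $\omega'=L$, it attains both bounds. If $L\tau\ge2\pi$, the radius diverges as $\omega'\uparrow2\pi/\tau$. If in addition $d=0$, we take $\omega'=2\pi/\tau$ and any radius. ∎

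Taking $d=0$ in (4) recovers Yorke's theorem. The next result replaces [1, Lemma 3], with neither $\beta$ nor a factor $\sqrt n$.

**Corollary 1.** *Let $F\in\mathcal F(L)$ and $L\tau<2\pi$. Then*
$$\frac1\tau\int_0^\tau\|F(x(t))-q\|^2dt\le(\kappa^2-1)\|q\|^2, \tag{6}$$
*and the constant is sharp. Moreover, for every $y\in\mathbb R^n$,*
$$\|F(y)-q\|\le L\|y-\bar x\|+L\|d\|\Big(\frac14+\sqrt{\frac{\kappa^2-1}{12}}\Big). \tag{7}$$

*Proof.* Since $q$ is the mean of $\dot x$, (6) is equivalent to (4). Put $e=x-\lambda$, which vanishes at $0$ and $\tau$. Averaging $F(y)-F(x(t))$ over $t$ gives
$$\|F(y)-q\|\le L\Big(\|y-\bar x\|+\frac{\|d\|}4+\frac1\tau\int_0^\tau\|e\|\,dt\Big).$$
Integrating $\dot e$ from the nearer endpoint gives $\int\|e\|\,dt\le\int|t-\tau/2|\,\|\dot e\|\,dt$. The Cauchy–Schwarz inequality and (6) then yield (7). ∎

**Remark 1.** The exponent $2$ in (4) cannot be raised. For $F(x)=Lx$, the $L^p$ mean of the speed is $\big(1+(p-1)(L\tau)^2/24+O((L\tau)^4)\big)\|q\|$. If $p>2$, this exceeds $\kappa\|q\|$ for small $L\tau$.

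**Remark 2.** The acceleration bound in (2) does not suffice for Theorem 1. The planar curve with complex velocity $\exp(\alpha|t|+it\sqrt{1-\alpha^2})$ satisfies $\|\ddot x\|=\|\dot x\|$ a.e. Its displacement over $[-a,a]$ is real, is positive for small $a$, and equals $-4\alpha+O(\alpha^2)$ at $a=\pi$. For small $\alpha>0$, it therefore closes up in time less than $2\pi$.

### C. Bounding the State Between Samples

**Theorem 2.** *Let $F\in\mathcal F(L)$ and $L\tau<2\pi$.*

*(a) We have $\|x(\tau/2)-\bar x\|\le\frac12\|d\|\tan(L\tau/4)$.*

*(b) If $L\tau\le\pi$, then*
$$\operatorname{dist}(x(t),\Sigma)\le\tfrac12\|d\|\tan(L\tau/4)\qquad\text{for all }t\in[0,\tau].$$

*(c) For all $t\in[0,\tau]$, we have $\|x(t)-\lambda(t)\|\le\frac12\|d\|\sqrt{\kappa^2-1}\le\frac\pi4\|d\|\tan(L\tau/4)$.*

*The circular arcs of Theorem 1 attain (a) and (b). Hence (c) is sharp within a factor $\pi/2$.*

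*Proof.* We prove (a) and (b) together, with $L=1$. For (b), we may assume $\tau<\pi$, since the case $\tau=\pi$ follows by continuity. We may also assume that $x$ is nonconstant. Then $\dot x$ never vanishes, and Theorem 1 shows that $\xi\ne0$ on every nondegenerate subinterval.

*Step 1: an extremal interval.* Fix a time $s_*$, and consider intervals $[s_1,s_2]\subset[0,\tau]$ that contain it. Put
$$\psi(s_1,s_2,\nu)=\Big\|x(s_*)-\tfrac{1+\nu}2x(s_1)-\tfrac{1-\nu}2x(s_2)\Big\|.$$

- For (a), take $s_*=\tau/2$, admit only intervals centered at $s_*$, and let $H=\psi(s_1,s_2,0)$.
- For (b), admit all intervals containing $s_*$, and let $H=\min_{|\nu|\le1}\psi(s_1,s_2,\nu)$.

Let $t$ be the half-length of the interval, and put
$$k=\tan(t/2),\qquad \Gamma=\frac{H}{k\|\xi\|}.$$
It suffices to prove $\Gamma\le1$. The error of linear interpolation gives $H\le\frac{t^2}2\max_{[s_1,s_2]}\|\dot x\|$, by (2). Also $k\|\xi\|\sim\frac{t^2}2\|\dot x(s_*)\|$ as $t\to0$. Thus $\limsup_{t\to0}\Gamma\le1$.

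Suppose that $\gamma=\sup\Gamma>1$. By compactness, the supremum is attained on a nondegenerate interval. There $H>0$, so $s_1<s_*<s_2$. In case (a), put $\nu=0$. In case (b), let $\nu$ be the minimizer, which is unique because $\xi\neq0$. Let $w$ be the unit vector pointing from $\frac{1+\nu}2x(s_1)+\frac{1-\nu}2x(s_2)$ to $x(s_*)$. In case (b), $w\perp\xi$ unless $|\nu|=1$. In both cases, therefore,
$$\nu(1-\nu^2)\langle w,\xi\rangle=0. \tag{8}$$

*Step 2: varying the interval.* Let a prime denote the derivative in the widening direction $(s_1',s_2')=(-(1-\nu),\,1+\nu)$. The opposite direction leads to admissible intervals, so maximality gives $\Gamma'\ge0$. Direct differentiation, with Lemma 2 in case (b), gives
$$t'=1,\qquad \xi'=\xi\cot t+D+\nu\eta,\qquad H'=-(1-\nu^2)\langle w,\eta\rangle .$$
Put $c=\|\eta\|/\|\xi\|\in[0,1]$ and
$$v=\frac{1-\nu^2}{\gamma}\,w+k\nu\frac{\xi}{\|\xi\|}.$$
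Then
$$\begin{aligned}
k(\log\Gamma)'&=-1-\frac{\langle v,\eta\rangle}{\|\xi\|}-k\frac{\langle\xi,D\rangle}{\|\xi\|^2} &&\text{(9a)}\\
&\le-1+c\|v\|+\frac{1-k^2}4(1-c^2). &&\text{(9b)}
\end{aligned}$$
Here (9a) uses $H=\gamma k\|\xi\|$ and $(\log k)'+\cot t=1/k$. Inequality (9b) uses Lemma 3 in the form $2\langle\xi,D\rangle\ge-(1-c^2)\|\xi\|^2\cot t$, together with $k\cot t=(1-k^2)/2$.

By (8), we have $\|v\|^2=(1-\nu^2)^2/\gamma^2+k^2\nu^2$. This is less than $1$: in case (a) because $\nu=0$, and in case (b) because $k<1$. If $c=1$, then (9b) equals $\|v\|-1<0$. If $c<1$, it is at most $-1+c+\frac14(1-c^2)<0$. This contradicts $\Gamma'\ge0$, and proves (a) and (b).

*Step 3: part (c) and sharpness.* The function $e=x-\lambda$ vanishes at both ends, so $\|e(t)\|^2\le\frac\tau4\int_0^\tau\|\dot e\|^2$. Together with (6), this gives the first inequality in (c). With $z=\sin(L\tau/4)$, the second inequality reads
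$$\arcsin^2z\le z^2+(\pi^2/4-1)z^4 .$$
It is an equality at $z=1$. It holds on $[0,1]$ because $(\arcsin^2z-z^2)/z^4$ has nonnegative Taylor coefficients.

Finally, the arc of Theorem 1 with radius $R$ has $\|d\|=2R\sin(L\tau/2)$. Its midpoint is at distance $R(1-\cos(L\tau/2))=\frac12\|d\|\tan(L\tau/4)$ from both $\bar x$ and $\Sigma$. ∎

The proofs of (4) and Theorem 2 use the Lipschitz condition only along the trajectory, and they apply in any real Hilbert space.

**Remark 3.** Part (b) with $L=\theta$ is nearly sharp on the smaller class $\mathcal F_c(\ell)$ as well. Take a unit vector $p\perp\ell=(\ell_1,\dots,\ell_n)^\top$ and $F(x)=p+\langle p,x\rangle\ell$, which lies in $\mathcal F_c(\ell)$. Starting at $x(0)=-\tau p/2$, the trajectory is a parabola with $d=\tau p$, and it reaches distance $\theta\tau\|d\|/8$ from $\Sigma$. The constant in (b) exceeds $\theta\tau/8$ by a factor of at most $4/\pi$.

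### D. Critical Sampling Period for Componentwise Constants

Replacing $\ell$ by $\theta$ does lose information about the threshold. Order the coordinates so that $\ell_1$ is largest, and define
$$\hat\ell=\Big(\sum_{j\ge2}\ell_j^2\Big)^{1/2},\qquad 
\omega=\begin{cases}\theta/\sqrt2,&\ell_1\le\hat\ell,\\[2pt] (\ell_1\hat\ell)^{1/2},&\ell_1>\hat\ell.\end{cases}$$
Note that $\omega\le\theta/\sqrt2$. Let $\varsigma=\min\{1,(\hat\ell/\ell_1)^{1/2}\}$ and $S=\operatorname{diag}(\varsigma,1,\dots,1)$.

**Theorem 3.** *For any two samples, the consistent trajectories of fields in $\mathcal F_c(\ell)$ fill a bounded set if and only if $\omega\tau<2\pi$. In that case,*
$$\Big(\frac1\tau\int_0^\tau\|S(\dot x-q)\|^2dt\Big)^{1/2}\le\frac{\theta\tau\,\|q\|}{\sqrt{12}\,\big(1-\omega\tau/(2\pi)\big)}. \tag{10}$$
*In particular, the least period of a nonconstant periodic orbit in $\mathcal F_c(\ell)$ is $2\pi/\omega$.*

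*Proof.* Let $\omega\tau<2\pi$, $e=x-\lambda$, and $E=\int_0^\tau\|S\dot e\|^2dt$. The curve $y=\bar x+e$ is closed, and $x-y=(t-\tau/2)q$. We have
$$\begin{aligned}
E&=\int_0^\tau\langle SF(y),S\dot y\rangle\,dt+\int_0^\tau\langle S(F(x)-F(y)),S\dot e\rangle\,dt &&\text{(11a)}\\
&\le\frac{\omega\tau}{2\pi}E+\theta\|q\|\sqrt{\tau^3/12}\,\sqrt E, &&\text{(11b)}
\end{aligned}$$
where (11a) uses $\dot e=F(x)-q$ and $\int\dot e\,dt=0$. Inequality (11b) uses Proposition 1 in the Appendix, $\|S\|\le1$, and the Cauchy–Schwarz inequality. This proves (10), and hence boundedness.

For the converse, we construct a matrix $A$ of rank two with row norms $\ell_j$ and nonzero eigenvalues $\pm i\omega$.

- If $\ell_1\le\hat\ell$, the numbers $\ell_j^2$ are the sides of a closed, possibly degenerate, planar polygon. Hence there are $z_j\in\mathbb C$ with $|z_j|^2=2\ell_j^2/\theta^2$ and $\sum_jz_j^2=0$. The vectors $p_1=\operatorname{Re}z$ and $p_2=\operatorname{Im}z$ are orthonormal. Take $A=\omega(p_2p_1^\top-p_1p_2^\top)$.
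- If $\ell_1>\hat\ell$, let $p_1=(1,0,\dots,0)^\top$ and $p_2=(0,\ell_2,\dots,\ell_n)^\top/\hat\ell$. Take $A=\ell_1p_1p_2^\top-\hat\ell\,p_2p_1^\top$.

In both cases $\mathbb R^n=\ker A\oplus\Pi$, where $\Pi=\operatorname{span}\{p_1,p_2\}$. Write $d=d_0+d_1$ accordingly.

Suppose that $\omega\tau\ge2\pi$, and put $r_*=2\pi/(\omega\tau)\le1$. For $0<r\le r_*$ and $v_1\in\Pi$, the field
$$F(x)=d_0/\tau+v_1+rA(x-x(0))$$
lies in $\mathcal F_c(\ell)$. It fits the samples exactly when $\int_0^\tau e^{rAt}v_1\,dt=d_1$. On $\Pi$, this integral operator is invertible for $r<r_*$ and vanishes at $r=r_*$.

If $d_1=0$, take $r=r_*$ and let $\|v_1\|\to\infty$. If $d_1\neq0$, let $r\uparrow r_*$, which forces $\|v_1\|\to\infty$. In either case, the $\Pi$-component of the trajectory covers at least half of an ellipse whose size diverges. The statement on periods is the case $d=0$. ∎

### E. Safety-Critical Synthesis

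Theorem 2(b) gives an exact test in the basic case. Let $L\tau\le\pi$, and let the safe set be a closed half-space that contains $\Sigma$ and has boundary parallel to it. Then the transition is safe for every consistent field in $\mathcal F(L)$ if and only if $\Sigma$ is at distance at least $\frac12\|d\|\tan(L\tau/4)$ from the boundary. Necessity follows by bending the extremal arc toward the boundary.

For a general safe set $\mathcal C$, we combine Theorem 2 with a covering argument of the kind used for symbolic models [18]. Consider recorded transitions $(x_k,u_k,x_k^+)$, $k=1,\dots,K$, with chords $\Sigma_k$ and $L_k=\theta(u_k)<2\pi/\tau$. Let $\varepsilon_k$ be the bound of Theorem 2(b) if $L_k\tau\le\pi$, and that of Theorem 2(c) otherwise.

**Theorem 4.** *Let Assumption 1 hold. Suppose that radii $\rho_k\ge0$ satisfy, for every $k$,*
$$\Sigma_k+B(0,\varepsilon_k+e^{L_k\tau}\rho_k)\subset\mathcal C,\qquad B(x_k^+,e^{L_k\tau}\rho_k)\subset\mathcal S:=\bigcup_jB(x_j,\rho_j).$$
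*At each sampling time, apply $u_k$ for the first $k$ such that the state lies in $B(x_k,\rho_k)$. Then every trajectory starting in $\mathcal S$ stays in $\mathcal C$ for all $t\ge0$.*

*Proof.* By Grönwall's inequality, the trajectory stays within $e^{L_k\tau}\rho_k$ of the $k$-th recorded trajectory for one period. By Theorem 2, the latter stays within $\varepsilon_k$ of $\Sigma_k$. The first inclusion gives safety during the period, and the second puts the next sample in $\mathcal S$. Induction completes the proof. ∎

## VI. Numerical Case Study

We evaluate our formulas on the DC motor of [1],
$$\dot x=\begin{bmatrix}-39.3153x_1+19.1083\\-1.6599x_2-3.3333\end{bmatrix}+\begin{bmatrix}-32.2293x_2\\22.9478x_1\end{bmatrix}u,$$
with $|u|\le4$, $\tau=0.01$ s, and $\mathcal C=\{x:|x_1|\le1\}$. All values below come from closed-form expressions. At $|u|=4$, we have $\ell\approx(168.2,\,93.5)$ and $\theta\tau\approx1.924$, so Theorem 2(b) applies.

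| Quantity | Baseline | This paper |
|---|---|---|
| Inter-sample state | within $3.04\,\beta\tau$ of $x(0)$, by [1] | within $0.262\Vert d\Vert$ of $\Sigma$ |
| Same, without $\beta$ | within $6.4\Vert d\Vert$ of $\Sigma$, by (1) | within $0.262\Vert d\Vert$ of $\Sigma$ |
| Error of $q$ as an estimate of $F(x(0))$ | $8.3\,\beta$ per component, by [1] | $1.79\Vert q\Vert$ in norm, by (7) |

For a transition that stays in $\mathcal C$, we have $\|q\|\le\beta$. In this example $\mathcal C$ is a strip on which the field is unbounded, so a finite $\beta$ requires a further restriction on $x_2$. Our bounds require none. By Remark 3, the constant $0.262$ cannot be lowered below $0.240$ under Assumption 1.

Under $u=4$, the initial state $(0.5,\,0.75)$ of [1] moves to approximately $(-0.367,\,0.736)$. Theorem 2 confines the trajectory to within $0.227$ of the chord, and the actual deviation at mid-period is about $0.1$. The chord is at distance $0.5$ from the unsafe set. The two samples therefore certify this transition, whereas (1) does not.

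Finally, at $|u|=4$, Theorem 1 confines the trajectory for periods below $2\pi/\theta\approx32.6$ ms. Theorem 3 shows that the exact limit under Assumption 1 is $2\pi/\omega\approx50.1$ ms.

## VII. Conclusion

We studied what two samples reveal about the path of an unknown Lipschitz system under a held input. For Euclidean constants and $L\tau<2\pi$, we showed that circular arcs maximize the energy, the length, and the mid-period deviation. For $L\tau\le\pi$, they also maximize the distance from the chord. For componentwise constants, we found the exact critical sampling period. We did not determine whether Theorem 2(b) extends to $\pi<L\tau<2\pi$, nor the best constant in (10).

## References

[1] L. Niu, H. Zhang, and A. Clark, "Safety-critical control synthesis for unknown sampled-data systems via control barrier functions," *IEEE Conf. Decision and Control*, 2021.

[2] W. Shaw Cortez, D. Oetomo, C. Manzie, and P. Choong, "Control barrier functions for mechanical systems: Theory and application to robotic grasping," *IEEE Trans. Control Syst. Technol.*, vol. 29, 2021.

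[3] A. Singletary, Y. Chen, and A. D. Ames, "Control barrier functions for sampled-data systems with input delays," *IEEE Conf. Decision and Control*, 2020.

[4] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[5] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[6] F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, "On-the-fly control of unknown systems: From side information to performance guarantees through reachability," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[7] A. Mesbah and C. K. Verginis, "Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning," arXiv:2612.28358, 2026.

[8] J. A. Yorke, "Periods of periodic solutions and the Lipschitz constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

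[9] A. Lasota and J. A. Yorke, "Bounds for periodic solutions of differential equations in Banach spaces," *J. Differential Equations*, vol. 10, 1971.

[10] S. Busenberg, D. Fisher, and M. Martelli, "Minimal periods of discrete and smooth orbits," *Amer. Math. Monthly*, vol. 96, 1989.

[11] M. A. C. Nieuwenhuis, J. C. Robinson, and S. Steinerberger, "Minimal periods for ordinary differential equations in strictly convex Banach spaces and explicit bounds for some $L^p$-spaces," arXiv:1210.6582, 2012.

[12] A. I. Perov, "Jorke's theorem and Wirtinger's inequality," *Math. Notes*, vol. 70, 2001.

[13] J. P. Parker and D. Goluskin, "Computation of minimal periods for ordinary differential equations," arXiv:2510.13650, 2025.

[14] A. Schur, "Über die Schwarzsche Extremaleigenschaft des Kreises unter den Kurven konstanter Krümmung," *Math. Ann.*, vol. 83, 1921.

[15] G. Huisken, "A distance comparison principle for evolving curves," *Asian J. Math.*, vol. 2, 1998.

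[16] S. P. Diliberto, "Bounds for periods of periodic solutions," in *Contributions to the Theory of Nonlinear Oscillations III*, Princeton Univ. Press, 1956.

[17] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, 1966.

[18] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

## Appendix

**Proposition 1.** *Let $F\in\mathcal F_c(\ell)$, and let $\omega$ and $S$ be as in Section V-D. Every $C^1$ curve $y:[0,\tau]\to\mathbb R^n$ with $y(0)=y(\tau)$ satisfies*
$$\int_0^\tau\langle SF(y),S\dot y\rangle\,dt\le\frac{\omega\tau}{2\pi}\int_0^\tau\|S\dot y\|^2dt.$$

*Proof.* Mollification preserves $\mathcal F_c(\ell)$, and the Fourier sums of $y$ converge in $H^1$. We may therefore assume that $F$ is smooth and that $Sy=\sum_kc_ke^{2\pi ikt/\tau}$ is a finite sum.

Let $A$ be the Jacobian of $F$ at any point, so that its $j$-th row has norm at most $\ell_j$. Let $W$ be the skew-symmetric part of $SAS^{-1}$. We claim that $\|W\|\le\omega$. The singular values of $W$ come in pairs, so $\|W\|^2\le\frac12\|W\|_{\rm Fr}^2$.

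If $\ell_1\le\hat\ell$, then $S$ is the identity, and $\frac12\|W\|_{\rm Fr}^2\le\frac12\|A\|_{\rm Fr}^2\le\theta^2/2$.

Otherwise, let $b\le\hat\ell$ be the norm of $(A_{2,1},\dots,A_{n,1})$. The lower right block of $A$ has squared Frobenius norm at most $\hat\ell^2-b^2$. Hence
$$\tfrac12\|W\|_{\rm Fr}^2\le\tfrac14(\varsigma\ell_1+b/\varsigma)^2+\tfrac12(\hat\ell^2-b^2).$$
The derivative of the right side with respect to $b$ is at least $(\ell_1-b)/2\ge0$. Its value at $b=\hat\ell$ is $\ell_1\hat\ell$. This proves the claim.

Now regard $Sy$ as a map on the unit circle. Let $Y$ be its harmonic extension to the unit disk, with partial derivatives $Y_1$ and $Y_2$. Applying Stokes' theorem to the field $z\mapsto SF(S^{-1}z)$ gives
$$\int_0^\tau\langle SF(y),S\dot y\rangle\,dt=\iint2\langle WY_1,Y_2\rangle\le\omega\iint\big(\|Y_1\|^2+\|Y_2\|^2\big)=2\pi\omega\sum_k|k|\,\|c_k\|^2 .$$
Since $|k|\le k^2$ and $\int_0^\tau\|S\dot y\|^2dt=\frac{4\pi^2}{\tau}\sum_kk^2\|c_k\|^2$, the proposition follows. ∎
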